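# THE JAMES–STEIN MARGIN IN NORMAL LINEAR REGRESSION: A VOLUME CRITERION FOR GENERAL CONVEX PENALTIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The tuning parameter of a regularized estimate is usually chosen from the data. We ask for which penalties the choice can be made so that regularization pays off whatever the true coefficients are. The setting is the normal linear model with a full-rank design, unknown variance and quadratic loss. The penalty is any finite convex function that attains its minimum; it need not be smooth, homogeneous or separable. We prove that some tuning rule improves on least squares by a constant multiple of $\sigma^4/(1+\sigma^2+|\beta|^2)$, for all $\beta$ and $\sigma$, if and only if an effective dimension $d$ exceeds two. This dimension is the volume growth exponent of the steepest-descent paths of the penalty. For norms satisfying a regularity condition, $d$ is given by a curvature and the rule is explicit. We apply the criterion to bridge regression, the Elastic Net and independent log-concave flat-tailed priors under every full-rank design, and to the group LASSO and the nuclear norm under orthonormal designs.

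*Key words and phrases:* Bayesian robustness, bridge regression, Elastic Net, gradient flow, Hardy inequality, Stein effect, tuning parameter.

## 1. Introduction

A regularized least squares estimate has the form

$$\hat\beta(\lambda)=\arg\min_b\ \tfrac12|Y-Xb|^2+\lambda J(b), \tag{1.1}$$

where $J$ is a convex penalty and $|\cdot|$ is the Euclidean norm. It is a posterior mode under a log-concave prior, so one wants to know how much harm a wrong prior can do.

Li and Goel (2006) measured the harm by the distance between $\hat\beta(\lambda)$ and the least squares estimate $\hat\beta^o$. They called a prior strongly robust if this distance is bounded, and showed that a bounded gradient of the log-prior suffices. Among the bridge penalties $\sum|b_j|^\gamma$, they found the LASSO strongly robust, the range $1<\gamma<2$ weakly robust, and ridge regression not robust. They left the Elastic Net for future work.

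Those results hold for fixed $\lambda$. As Li and Goel observed, in practice $\lambda$ is estimated, in the manner of empirical Bayes. A more demanding kind of robustness then becomes possible: the regularized estimate may have smaller risk than $\hat\beta^o$ however wrong the prior is. Under an orthonormal design with $p\ge3$ coefficients, a suitably tuned ridge estimate is the positive-part estimate of James and Stein (1961), and it gains an amount of order $\sigma^4/(\sigma^2+|\beta|^2)$. No uniform gain is possible for $p\le2$ (Stein (1956)). We ask what replaces the condition $p>2$ for a general penalty.

For quadratic penalties much is known. Bock (1975) found that a ratio of trace to largest eigenvalue takes the place of $p$. Strawderman (1978) constructed minimax adaptive ridge estimates, and Casella (1980) gave necessary and sufficient conditions within a class of them.

For other penalties the results we know are partial. Zhou and Hwang (2005) proved that an explicit first-order approximation to the bridge estimate is minimax in the orthonormal case when $p/(p-1)<\gamma\le2$; see also Maruyama (2014). Hansen (2016) compared the risks of the LASSO and James–Stein estimates. Pathak and Ma (2024) proved design-dependent lower bounds on the rate of any data-tuned LASSO. Curvature appears in Kuriki and Takemura (2000), who shrink toward a fixed convex set.

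In this paper we give a necessary and sufficient condition for a gain of James–Stein order in the normal linear model with unknown variance. It applies to every finite convex penalty that attains its minimum, every full-rank design and every positive definite quadratic loss. The negative half covers all tuning rules, including cross-validation. The condition is that the steepest-descent paths of the penalty, followed outward, spread through a volume growing faster than quadratically, uniformly in the sense of Section 2.2. This is in the tradition of Brown (1971), who related admissibility to recurrence, and of the flow criterion for transience of Lyons (1983). The difference is that the penalty dictates the direction of the flow, and the statistician controls only its size.

Section 2 defines the effective dimension and states the criterion. Section 3 evaluates it for homogeneous penalties. Section 4 treats bridge regression, the group LASSO and the nuclear norm, and Section 5 treats the Elastic Net and flat-tailed priors. Section 6 discusses limitations. Theorems 1 and 2 are proved in Section 7.

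## 2. A Volume Criterion for Tuned Penalties

We write $B_r$ for the closed ball of radius $r$ about the origin, $\operatorname{vol}$ for Lebesgue measure, and $a_-=\max(-a,0)$. Positive constants $c,C$ may change from line to line and never depend on $\beta$ or $\sigma$.

### 2.1. The gain of a tuning rule

**Assumption 1.** $Y=X\beta+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$, where $X$ is $n\times p$ of rank $p<n$. The loss is $(b-\beta)^TQ(b-\beta)$ with $Q$ positive definite. The penalty $J:\mathbb R^p\to[0,\infty)$ is convex, with $J(0)=0$.

A penalty minimized elsewhere reduces to this case by translation. Let $\hat\sigma^2$ be the residual mean square, and let $\hat\beta(\infty)$ be the least squares fit over $\{J=0\}$. A *tuning rule* is any measurable choice $\hat\lambda(Y)\in[0,\infty]$, possibly randomized. Its *gain* $\Gamma$ is the risk of $\hat\beta^o$ minus the risk of $\hat\beta(\hat\lambda)$.

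Put $\Sigma=(X^TX)^{-1}$ and

$$M=\Sigma Q\Sigma,\quad V=M^{-1/2}\Sigma M^{-1/2},\quad \theta=M^{-1/2}\beta,\quad P(x)=J(M^{1/2}x).$$

Then $Z=M^{-1/2}\hat\beta^o$ is $N(\theta,\sigma^2V)$. It is independent of the residuals, whose law does not involve $\theta$. For finite $\lambda$, the estimate $\hat\theta=M^{-1/2}\hat\beta(\lambda)$ is characterized by

$$Z=\hat\theta+Vv,\qquad v\in\lambda\,\partial P(\hat\theta). \tag{2.1}$$

The first equation also defines $v$ when $\lambda=\infty$. Comparison with $b=0$ in (1.1) gives $|v|\le C|Z|$. The loss equals $|V^{-1}(Z-\theta)-v|^2$, so, as in Stein (1981),

$$\Gamma=E\big[2\langle V^{-1}(Z-\theta),v\rangle-|v|^2\big]=2\sigma^2\operatorname{div}_\theta Ev-E|v|^2. \tag{2.2}$$

If $v$ is a function of $Z$, and $\phi$ is the density of $Z$, this reads

$$\Gamma=-2\sigma^2\int\langle\nabla\phi,v\rangle-\int|v|^2\phi. \tag{2.3}$$

**Definition: James–Stein margin.** A tuning rule has a *James–Stein margin* if, for some $c>0$,

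$$\Gamma\ \ge\ \frac{c\,\sigma^4}{1+\sigma^2+|\beta|^2} \tag{2.4}$$

for all $\beta\in\mathbb R^p$ and $\sigma>0$.

### 2.2. Measuring the spread of descent paths

Let $t\mapsto S_tx$ solve $\dot z\in-\partial P(z)$ with $z(0)=x$. We use the following standard facts (Brézis (1973), Theorems 3.1 and 3.2). The maps $S_t$ form a semigroup of 1-Lipschitz maps. The right derivative $\dot S_tx$ exists for every $t$ and is minus the shortest element of $\partial P(S_tx)$. The quantities $|\dot S_tx|$ and $P(S_tx)$ are nonincreasing in $t$. So is $|S_tx|$, because $S_t0=0$.

Convexity gives

$$\tfrac12\tfrac{d}{dt}|S_tx-y|^2\le P(y)-P(S_tx). \tag{2.5}$$

Taking $y=0$ shows that $P(S_tx)\to0$. Taking $y=S_{t'}x$ shows that $|S_tx-S_{t'}x|$ is nonincreasing for $t\le t'$. Any curve in $\mathbb R^p$ with this last property has length at most $C_p$ times its diameter (Manselli and Pucci (1991), Daniilidis et al. (2015)). Hence

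$$\int_0^\infty|\dot S_tx|\,dt\le C|x|. \tag{2.6}$$

The flow is also stable. Suppose finite convex functions $P_m$ converge pointwise, hence locally uniformly, to $P$. Their flows $S^m_t$ have locally bounded speeds, and as in (2.5),

$$\tfrac12\tfrac d{dt}|S^m_tx-S_tx|^2\le 2\sup|P_m-P|,$$

where the supremum is over a bounded set containing both paths. Therefore

$$S^m_tx\to S_tx\quad\text{locally uniformly in }(t,x). \tag{2.7}$$

**Definitions: Shadow and effective dimension.** For compact $A$, let $\rho_A(x)=\inf_{t\ge0}\operatorname{dist}(S_tx,A)$. The *shadow* of $A$ is $\operatorname{Sh}(A)=\{\rho_A=0\}$, the set of points whose descent paths lead to $A$. The *effective dimension* $d=d(P)$ is the supremum of the numbers $k\ge0$ for which there is $c>0$ with

$$\operatorname{vol}(\operatorname{Sh}(A)\cap B_R)\ \ge\ c\,(R/r)^k\operatorname{vol}(A) \tag{2.8}$$

for all $1\le r\le R$ and all compact $A\subset B_r$.

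Clearly $0\le d\le p$. Since $A\subset\operatorname{Sh}(A)$, it suffices to check (2.8) when $r$ and $R/r$ are large. For $P=|x|^2$ the shadows are cones and $d=p$. For $P=\sum|x_j|$, the shadow of a small ball inside an orthant lies in a cylinder, so $d\le1$.

Let $\nu=\nabla P/|\nabla P|$ where the gradient exists and is nonzero, and $\nu=0$ elsewhere. The function $\rho_A$ is 1-Lipschitz and satisfies $\rho_A(S_tx)\ge\rho_A(x)$. Thus the Lipschitz functions $\varphi_\delta=\max(1-\rho_A/\delta,0)$ satisfy

$$\langle\nabla\varphi_\delta,\nu\rangle\ge0\ \text{ a.e.},\qquad \varphi_\delta\downarrow 1_{\operatorname{Sh}(A)}\ \text{ as }\delta\downarrow0. \tag{2.9}$$

### 2.3. The criterion

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

1. *Some nonrandomized tuning rule, depending only on $(\hat\beta^o,\hat\sigma)$, has a James–Stein margin.*
2. *There are $c>0$, noise levels $\sigma_m\to0$ and tuning rules $\hat\lambda_m$ such that $\hat\lambda_m$ satisfies (2.4) at $\sigma=\sigma_m$ for all $\beta$.*
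3. *There is $C$ such that every compactly supported Lipschitz $h\ge0$ satisfies the directional Hardy inequality*
$$\int\frac{h^2}{1+|x|^2}\le C\int\langle\nabla h,\nu\rangle_-^2.$$
4. *$d>2$.*

By statement 2, telling the statistician the value of $\sigma$ does not change the answer. The next result shows that $d$ also limits the size of the gain. It shows too that, for homogeneous penalties, a much weaker requirement than (2.4) already forces $d>2$. A *gauge* is a finite convex function that is positively homogeneous of degree one and positive away from the origin.

**Theorem 2.** *Under Assumption 1, let $\sigma_m\to0$ and let tuning rules $\hat\lambda_m$ have gains $\Gamma_m(\theta)\ge0$ at $\sigma_m$ for all $\theta$. Put $w=\liminf_m\sigma_m^{-4}\Gamma_m$.*

1. *If $w\ge c/(1+|\theta|^2)$ everywhere and $w\ge a/|\theta|^2$ outside some ball, where $a,c>0$, then $d\ge2+\sqrt a$.*
2. *If $J$ is a power of a gauge and $w$ is bounded away from zero on some ball about the origin, then $d>2$.*

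The bound $a\le(d-2)^2$ is attained by the known-variance James–Stein estimate, for which $d=p$.

Replacing a gauge by a power $\gamma\geq 1$ of it changes neither the set of solutions of (1.1) nor the shadows. For such penalties a single known variance decides the matter. Indeed, a rule with gain at least $c/(1+|\beta|^2)$ at $\sigma=1$ rescales to rules satisfying statement 2 of Theorem 1.

## 3. Homogeneous Penalties

Lower bounds on $d$ come from vector fields parallel to $\nu$. The following lemma holds for every penalty in Assumption 1.

**Lemma 1.** *Let $k\ge0$, and let $u\ge0$ be locally bounded on $\mathbb R^p\setminus\{0\}$, with $u\le C|x|^{1-k}$ for $|x|\ge1$. If $\operatorname{div}(u\nu)\ge c(1+|x|)^{-k}$ as distributions on $\mathbb R^p\setminus\{0\}$, then $d\ge k$.*

**Proof.** Test the inequality with $\varphi_\delta(x)\chi(|x|)$. Here $\chi$ vanishes near zero, rises to one over a short interval, equals one up to $R$, and falls linearly to zero at $2R$. By (2.9) and $\langle x,\nu\rangle\ge0$, only the last interval contributes positively to $-\int u\langle\nabla(\varphi_\delta\chi),\nu\rangle$. Shrinking the initial interval and letting $\delta\to0$ gives

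$$c\,r^{-k}\operatorname{vol}(A)\le CR^{-k}\operatorname{vol}(\operatorname{Sh}(A)\cap B_{2R}).\qquad\square$$

Now let $P$ be a gauge. A unit vector $\omega$ is *critical* if $\nabla P(\omega)=P(\omega)\omega$, so that its ray is a descent path. If $P$ is $C^2$ near such an $\omega$, put $\kappa(\omega)=\Delta P(\omega)/P(\omega)$. This is the sum of the principal curvatures at $\omega$ of the level surface through $\omega$.

**Assumption 2.** The gauge $P$ is $C^2$ on an open cone $U$ of full measure. If unit vectors $\omega_m\in U$ converge to a point outside $U$ and $\nabla P(\omega_m)-P(\omega_m)\omega_m\to0$, then $\Delta P(\omega_m)\to\infty$.

**Theorem 3.** *Every gauge has $d\ge1$, and $d\le1+\kappa(\omega)$ for every critical $\omega$ near which it is $C^2$. Under Assumption 2,*

$$d=1+\min\{\kappa(\omega):\omega\in U\text{ critical}\}. \tag{3.1}$$

**Proof.** For the upper bound, take a disc of radius $\delta$ centered at $\omega$ and orthogonal to it, and move it by the flow of $+\nabla P$. Its center travels along the ray with speed $P(\omega)$, and $\Delta P(r\omega)=\Delta P(\omega)/r$. By Liouville's formula, the tube swept out while the center goes from radius $1$ to radius $R'$ has volume

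$$(1+o(1))\,\operatorname{area}(\text{disc})\int_1^{R'}r^{\kappa(\omega)}dr\qquad(\delta\to0).$$

Let $A$ be the tube with $R'=2$, and fix $R\ge3$. For small $\delta$ we have $A\subset B_3$. The flow is unique in both time directions where $P$ is $C^2$, so $\operatorname{Sh}(A)\cap B_R$ lies in the tube with $R'=2R$. Letting $\delta\to0$ in (2.8) gives $R^k\le CR^{1+\kappa(\omega)}$ for all $R\geq 3$. Hence $d\le1+\kappa(\omega)$.

For the lower bounds, consider

$$G=|x|^{-N}P^{N+1-k}\nabla P. \tag{3.2}$$

The distributional Laplacian of $P$ is a nonnegative measure. With $N=0$ and $k<1$ we get $\operatorname{div}G\ge(1-k)P^{-k}|\nabla P|^2$, so $d\ge1$ by Lemma 1.

Under Assumption 2, Euler's identity gives $\operatorname{div}G\ge|x|^{-N}P^{N-k}H(x/|x|)$, where on the unit sphere

$$H=P\Delta P-(k-1)P^2+(N+1-k)\,|\nabla P-P\omega|^2.$$

Let $k-1$ be smaller than the infimum of $\kappa$ over critical points in $U$. By compactness and Assumption 2, there is $\eta>0$ such that $P\Delta P-(k-1)P^2\ge\eta$ at all unit $\omega\in U$ with $|\nabla P-P\omega|\le\eta$. For large $N$, therefore, $H\ge\eta$ at all unit vectors in $U$. Lemma 1 gives $d\ge k$. Since $d\le p$, critical points in $U$ exist, and the same compactness argument shows that the infimum is attained. $\square$

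In this setting there is a simple rule.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $d>2$. For $N$ large enough, and then $\varepsilon>0$ small enough, the rule*

$$\hat\lambda=\varepsilon\Big(\frac{P(Z)}{|Z|}\Big)^{N-1}\frac{\hat\sigma^2|Z|}{\hat\sigma^2+|Z|^2}$$

*has $\Gamma\ge c\sigma^4/(\sigma^2+|\beta|^2)$ for all $\beta$ and $\sigma$.*

**Proof.** By scale equivariance take $\sigma=1$, and condition on $\hat\sigma=s$. The field $v_0(z)=\hat\lambda(z)\nabla P(z)$ is the field (3.2) with $k=2$, multiplied by the increasing radial function $\varepsilon s^2|z|^2/(s^2+|z|^2)$. It is $O(|z|)$ at the origin. Hence, on $\mathbb R^p$,

$$\operatorname{div}v_0\ge\frac{c\varepsilon\min(s^2,1)}{1+|z|^2},\qquad \hat\lambda(z)\le\frac{C\varepsilon(s+s^2)}{1+|z|}.$$

The true step $v$ in (2.1) uses a subgradient at a point within $C\hat\lambda$ of $z$. Let $o_\ell(z)$ be the largest distance from $\nabla P(z)$ to a subgradient at a point within $\ell$ of $z$. Subtract the tangent plane at $z$ from $P$, and enclose the ball of radius $2\ell$ about $z$ in a cross-polytope. Convexity then gives, with $a=2\sqrt p\,\ell$ and coordinate vectors $\mathbf e_i$,

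$$o_\ell(z)\le\ell^{-1}\sum_i\{P(z+a\mathbf e_i)+P(z-a\mathbf e_i)-2P(z)\}.$$

Since $P$ is convex and Lipschitz, the $i$th bracket integrates to at most $Ca^2$ along any line in direction $\mathbf e_i$. So $o_\ell$ integrates to at most $C\ell$ over a unit cube. It follows that $|v-v_0|$ integrates over the cube to at most $C$ times the supremum of $\hat\lambda^2$ there.

Summing over unit cubes in (2.3), the conditional gain is at least

$$\frac{c\varepsilon\min(s^2,1)-C\varepsilon^2(s+s^2)^2}{1+|\theta|^2}.$$

Average over $s$ and take $\varepsilon$ small. $\square$

## 4. Bridge Regression, Group LASSO and the Nuclear Norm

Let $\mu$ denote the largest eigenvalue of $M$.

**Corollary 1.** *Let Assumption 1 hold with $J(b)=\sum|b_j|^\gamma$. If $\gamma=1$, then $d=1$, and the same holds for every polyhedral gauge. If $\gamma>1$, then*

$$d=2-\gamma+(\gamma-1)\min_b\frac{(b^TM^{-1}b)\sum_jM_{jj}|b_j|^{\gamma-2}}{\sum_j|b_j|^\gamma}. \tag{4.1}$$

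*The minimum is over $b\ne0$ such that $M^{-1}b$ is proportional to $(\operatorname{sign}(b_j)|b_j|^{\gamma-1})_j$, with all $b_j\ne0$ when $\gamma<2$. In particular, $d=\operatorname{tr}(M)/\mu$ when $\gamma=2$.*

**Proof.** If $\omega$ maximizes a gauge $P$ on the unit sphere, then $P(x)\le P(\omega)|x|$. Hence $P$ is differentiable at $\omega$, and $\omega$ is critical. A polyhedral gauge is then linear near $\omega$, and Theorem 3 gives $d=1$.

For $\gamma>1$, use the gauge $P(x)=\|b\|_\gamma$ with $b=M^{1/2}x$. Computing $\Delta(P^\gamma)$ in two ways gives

$$P^{\gamma-1}\Delta P+(\gamma-1)P^{\gamma-2}|\nabla P|^2=(\gamma-1)\sum_jM_{jj}|b_j|^{\gamma-2}.$$

Assumption 2 therefore holds, with $U=\{\text{all }b_j\ne0\}$ if $\gamma<2$ and $U=\mathbb R^p\setminus\{0\}$ otherwise. At a critical unit vector $|\nabla P|=P$, so (3.1) becomes (4.1). For $\gamma=2$ the critical vectors are the eigenvectors of $M$. $\square$

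Thus $d$ extends Bock's ratio to all convex penalties. Table 1 lists its values when $M=I$.

**Table 1.** Effective dimensions for an orthonormal design and $Q=I$.

| Penalty | $d$ | A James–Stein margin exists |
|---|---|---|
| Bridge, $1\le\gamma\le2$ | $1+(\gamma-1)(p-1)$ | iff $(\gamma-1)(p-1)>1$ |
| Bridge, $\gamma>2$ | $1$ | never |
| Group LASSO, $m$ groups | $1+p-m$ | iff $p-m\ge2$ |
| Nuclear norm, $p_1\times p_2$, $p_1\ge p_2$ | $1+p_1p_2-p_2(p_2+1)/2$ | iff $p_1\ge3$ |

The bridge rows follow from (4.1), because for $\gamma\ne2$ the nonzero coordinates of a critical vector have equal modulus. The range that Zhou and Hwang (2005) found sufficient for their approximation is therefore the exact range in which the bridge estimate itself can attain the margin.

For the group LASSO (Yuan and Lin (2006)), take $P=\sum w_j|x_{(j)}|$ with positive weights and group sizes $p_j$. Let $U$ be the set where no group vanishes. On $U$ we have $|\nabla P|=|w|$. Nearly critical unit vectors thus have $P(\omega)$ near $|w|$, which forces $|\omega_{(j)}|$ to be near $w_j/|w|$. Assumption 2 follows, and at a critical point $\Delta P=\sum w_j(p_j-1)/|\omega_{(j)}|=(p-m)P$.

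For the nuclear norm, let $U$ be the matrices of full rank. There $|\nabla P|^2=p_2$, so nearly critical points have all singular values $s_i$ near $p_2^{-1/2}$. The entry follows from (3.1) and the formula

$$\Delta P=(p_1-p_2)\sum_i s_i^{-1}+2\sum_{i<j}(s_i+s_j)^{-1}$$

(see Candès, Sing-Long and Trzasko (2013)).

## 5. The Elastic Net and Flat-tailed Priors

An upper bound for a nonhomogeneous penalty can be read from its shape at infinity.

**Lemma 2.** *Suppose $P_m(x)=P(R_mx)/c_m$ converges pointwise to a finite function $P_\infty$ that is positive away from the origin, where $R_m\to\infty$ and $c_m>0$. Then $d(P)\le d(P_\infty)$.*

**Proof.** The descent paths of $P_m$ are those of $P$ scaled by $1/R_m$. So if $P$ satisfies (2.8), then $P_m$ does too for large $m$, with the same $c$ and $k$.

Fix $x$. The limiting path from $x$ tends to the origin, and $|S^m_tx|$ is nonincreasing, so the convergence in (2.7) is uniform over $t\ge0$. A point that lies in infinitely many of the $P_m$-shadows of $A$ therefore lies in its $P_\infty$-shadow. The reverse Fatou lemma gives (2.8) for $P_\infty$. $\square$

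**Corollary 2.** *Let Assumption 1 hold with $J(b)=\frac12|b|^2+J_0(b)$, where $J_0\ge0$ is convex and Lipschitz with $J_0(0)=0$. Then $d=\operatorname{tr}(M)/\mu$. In particular, the Elastic Net of Zou and Hastie (2005), in the form (1.1) with a fixed ratio between its two terms, admits a James–Stein margin if and only if $\operatorname{tr}(M)>2\mu$.*

**Proof.** Lemma 2 with $c_m=R_m^2$, together with Corollary 1, gives $d\le\operatorname{tr}(M)/\mu$. Let $0\le k<\operatorname{tr}(M)/\mu$ and $q=s^2+x^TMx$. Since $|Mx|^2\le\mu q$ and $\nabla P-Mx$ is bounded,

$$\operatorname{div}(q^{-k/2}\nabla P)\ge q^{-k/2}\{\operatorname{tr}(M)-k\mu-C/s\}.$$

Take $s$ large and apply Lemma 1. $\square$

**Corollary 3.** *Let Assumption 1 hold with $J(b)=\sum_jJ_j(b_j)$, where each $J_j$ is convex and Lipschitz and $e^{-J_j}$ is integrable. Then $d\le1$, and no tuning rule has a James–Stein margin.*

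**Proof.** As $R\to\infty$, $J(Rb)/R$ converges to a polyhedral gauge. Apply Lemma 2 and Corollary 1. $\square$

Corollary 3 covers the Laplace, logistic and Huber priors. It covers every proper log-concave prior with independent coordinates in the flattest class of Li and Goel (2006). For these priors, the bounded gradient that protects the estimate at fixed $\lambda$ rules out a James–Stein margin after tuning. Dependence between coordinates can remove the conflict: the group LASSO in Table 1 has both properties when $p-m\ge2$.

## 6. Discussion and Future Work

Robustness at fixed $\lambda$ depends on the size of the gradient of the penalty. The James–Stein margin depends only on its direction. This explains why the two notions rank the bridge family so differently.

The rule in statement 1 of Theorem 1 improves on least squares for every $\sigma$. It therefore also does so when the error vector is a normal scale mixture with finite variance, such as a multivariate $t$ with more than two degrees of freedom.

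The results have several limits. When $d\le2$ we exclude the margin (2.4), but not domination by a smaller amount. For a nonhomogeneous penalty, necessity uses arbitrarily small $\sigma$, and we do not claim it at a single known variance. The rule constructed for a general penalty serves as an existence proof, and its constant is not optimized. We do not show that cross-validation attains the margin when $d>2$. Criteria for several tuning parameters, for nonconvex penalties and for other likelihoods are left for future work.

## 7. Proofs of Theorems 1 and 2

Statement 1 of Theorem 1 trivially implies statement 2. Section 7.1 proves $2\Rightarrow3\Rightarrow4$ and Theorem 2. Sections 7.2 and 7.3 prove $4\Rightarrow1$.

### 7.1. A gain forces volume growth

Let $\Gamma_m\ge0$ and $w$ be as in Theorem 2. We first show that

$$\int h^2w\le4\int\langle\nabla h,\nu\rangle_-^2 \tag{7.1}$$

for every compactly supported Lipschitz $h\ge0$.

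Put $b_m=\sigma_m^{-2}Ev$ and $g_m=\sigma_m^{-4}E|v|^2$, as functions of $\theta$. By (2.2),

$$\int h^2\sigma_m^{-4}\Gamma_m=-4\int h\langle\nabla h,b_m\rangle-\int h^2g_m. \tag{7.2}$$

The left side is nonnegative and $|b_m|^2\le g_m$, so $\int h^2g_m\le16\int|\nabla h|^2$. Thus $g_m$ is bounded in $L^1$ on compact sets. By (2.1), $E|\hat\theta-\theta|^2\to0$ in $L^1$ on compact sets. Passing to a subsequence, which can only increase $w$, we may assume that $\hat\theta\to\theta$ in probability for almost every $\theta$.

Almost every $\theta$ is of one of two kinds. Either $\nabla P(\theta)$ exists and is nonzero, and then all subgradients at nearby points are close to it. Or $\theta$ is interior to $\{P=0\}$, and then $v=0$ whenever $\hat\theta$ is close to $\theta$. In both cases

$$\zeta_m(\theta)=E\Big[\,\big|v/|v|-\nu(\theta)\big|^2\,1\{v\ne0\}\Big]\to0,$$

and $\zeta_m\le4$. We can write $b_m=a_m\nu+r_m$ with $0\le a_m\le g_m^{1/2}$ and $|r_m|\le(g_m\zeta_m)^{1/2}$. By the Cauchy–Schwarz inequality, $r_m\to0$ in $L^1$ on compact sets. The right side of (7.2) is therefore at most

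$$\int\big(4h\langle\nabla h,\nu\rangle_-\,g_m^{1/2}-h^2g_m\big)+o(1)\le4\int\langle\nabla h,\nu\rangle_-^2+o(1).$$

Fatou's lemma gives (7.1). In particular, $2\Rightarrow3$.

Now let $w\ge0$ be any function satisfying (7.1). Take $h=\varphi_\delta\chi(|x|)$, with $\chi\ge0$ Lipschitz and compactly supported. By (2.9), letting $\delta\to0$,

$$\int_{\operatorname{Sh}(A)}\chi(|x|)^2w\le4\int_{\operatorname{Sh}(A)}\chi'(|x|)^2. \tag{7.3}$$

Suppose $w\ge c/(1+|x|^2)$ everywhere and $w\ge a/|x|^2$ for $|x|\ge r_1\ge1$. Let $r_1\le r\le R$ and $A\subset B_r$. We use a test function of the kind in Brooks (1981). Let $\chi=1$ on $[0,r]$, let $\chi(t)=(r/t)^{\sqrt a/2}$ on $[r,R]$, and let $\chi$ fall linearly to zero on $[R,2R]$.

On $r\le|x|\le R$ we have $4\chi'^2\le\chi^2w$, so that region can be dropped from both sides of (7.3). What remains gives

$$\frac{c}{2r^2}\operatorname{vol}(A)\le\frac4{R^2}\Big(\frac rR\Big)^{\sqrt a}\operatorname{vol}(\operatorname{Sh}(A)\cap B_{2R}).$$

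Hence $d\ge2+\sqrt a$. This proves part 1 of Theorem 2. Applied to a multiple of $(1+|x|^2)^{-1}$, it also proves $3\Rightarrow4$.

For part 2 of Theorem 2, $\nu$ is invariant under dilations. So (7.1), and hence (7.3), holds with $w$ replaced by $c\,t^{-2}1_{B_t}$ for every $t>0$, with one constant $c$. Let $A\subset B_r$ have positive volume, and put

$$a_j=(2^jr)^2/\operatorname{vol}(\operatorname{Sh}(A)\cap B_{2^jr}).$$

Take $\chi=1$ on $[0,2^jr]$. For $j<i\le l$, let $\chi$ drop linearly by $a_i/(a_{j+1}+\dots+a_l)$ on $[2^{i-1}r,2^ir]$. Then (7.3) gives $a_{j+1}+\dots+a_l\le Ca_j$ for all $l>j$. The tails of $\sum a_i$ therefore decay geometrically, and $a_j\le C2^{-\eta j}a_0$ for some $\eta>0$ independent of $A$ and $r$. This is (2.8) with $k=2+\eta$. $\square$

### 7.2. Volume growth produces a flow

Let $\delta_t(x)=\det DS_t(x)$, which exists for almost every $x$. The representation in part 3 below is known in the theory of transport by nonsmooth fields (Bouchut, James and Mancini (2005)). We include the short proof.

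**Lemma 3.** *We have $0\le\delta_t\le1$ almost everywhere, and the following hold.*

1. *Almost every point has at most one preimage under each $S_t$, $t\ge0$.*
2. *For each $t$, $\delta_t(x)|\nabla P(x)|\le|\dot S_tx|$ for almost every $x$.*
3. *For continuous $f$ and $T>0$, as distributions,*
$$\operatorname{div}\Big(\nabla P\int_0^T(f\circ S_t)\,\delta_t\,dt\Big)=f-(f\circ S_T)\,\delta_T.$$

**Proof.** Mollify $P$ to obtain smooth convex functions $P_m$. Then $\nabla P_m\to\nabla P$ almost everywhere and locally boundedly. The maps $S^m_t$ are smooth, injective and 1-Lipschitz, with Jacobians $0<\delta^m_t\le1$. Jacobians are weakly continuous under locally uniform convergence of uniformly Lipschitz maps (Evans (2010), Section 8.2.4). By (2.7), therefore, $\delta^m_t\to\delta_t$ weak-star in $L^\infty$. This gives the bounds on $\delta_t$.

For the smooth flows, part 3 is the integrated continuity equation. It passes to the limit by the convergences just listed.

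For continuous compactly supported $g\ge0$, injectivity gives $\int(g\circ S^m_t)\delta^m_t\le\int g$. In the limit, $\int(g\circ S_t)\delta_t\le\int g$. By the area formula, almost every point has at most one preimage under $S_t$, simultaneously for all rational $t$. If $x_1\ne x_2$ and $S_tx_1=S_tx_2$, then $S_{t-t'}x_1$ and $S_{t-t'}x_2$ are distinct preimages of the same point under $S_{t'}$, for rational $t'$ slightly below $t$. This proves part 1.

Where $S_t$ and $P$ are differentiable, the semigroup property gives $DS_t(x)\nabla P(x)=-\dot S_tx$. All singular values of $DS_t(x)$ are at most one, so its determinant is at most its smallest singular value. Part 2 follows. $\square$

**Lemma 4.** *Suppose $d>2$. Then $\nabla P\ne0$ almost everywhere. For each $s\ge1$ there is a Borel function $u_s$ with*

$$0\le u_s(x)\le\frac C{s+|x|},\qquad \operatorname{div}(u_s\nu)=f_s:=\frac1{(s+|x|)^2},$$

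*where $C$ does not depend on $s$.*

**Proof.** A closed ball in the interior of $\{P=0\}$ would be its own shadow, giving $d=0$. So this convex set is null, which proves the first claim.

For $f\ge0$ define

$$\mathcal Tf(x)=\int_0^\infty f(S_tx)\,\delta_t(x)\,dt.$$

Part 2 of Lemma 3 and (2.6) give

$$|\nabla P(x)|\,\mathcal T1(x)\le C|x|\quad\text{a.e.} \tag{7.4}$$

They also give $\delta_T\to0$ almost everywhere as $T\to\infty$ through the integers. By part 3 and dominated convergence, $u_s=|\nabla P|\,\mathcal Tf_s$ satisfies $\operatorname{div}(u_s\nu)=f_s$. It remains to bound $u_s$.

Fix $k>2$ for which (2.8) holds. We claim that, for $1\le r\le R$,

$$\mathcal T1_{B_r}\le C(r/R)^k\,\mathcal T1\quad\text{a.e. outside }B_R. \tag{7.5}$$

Let $K$ be a compact set outside $B_R$ on which $\mathcal T1$ is bounded. Let $L(y)$ be the Lebesgue measure of $\{t\geq 0:y\in S_tK\}$. The area formula and part 1 of Lemma 3 give

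$$\int_K\mathcal Tf=\int fL. \tag{7.6}$$

Let $\Omega$ be a Borel set of full measure whose points satisfy $P>0$ and have at most one preimage under every $S_t$. For $\alpha>0$, take a compact set $A\subset\Omega\cap B_r\cap\{L>\alpha\}$. We show that

$$\operatorname{Sh}(A)\cap B_R\subset\{L>\alpha\}.$$

Let $x$ belong to the left side. Since $P(S_tx)\to0$, the path reaches $A$ in finite time, say $S_{t_0}x=y\in A$. Suppose $y=S_tb$ with $b\in K$. If $t\le t_0$, uniqueness of preimages gives $b=S_{t_0-t}x\in B_R$, which is impossible. So $t>t_0$, and uniqueness gives $x=S_{t-t_0}b$. Hence $L(x)\ge L(y)>\alpha$.

By (2.8) and inner regularity of Lebesgue measure,

$$\operatorname{vol}(B_r\cap\{L>\alpha\})\le C(r/R)^k\operatorname{vol}(B_R\cap\{L>\alpha\}).$$

Integrate over $\alpha$ and use (7.6). As $K$ was arbitrary, (7.5) follows.

Finally, $f_s\le4\sum_{j\ge0}(2^js)^{-2}1_{B_{2^js}}$. By (7.4), (7.5) and $k>2$,

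$$u_s(x)\le C|x|\sum_{j\ge0}(2^js)^{-2}\min\{1,(2^js/|x|)^k\}\le\frac C{s+|x|}$$

almost everywhere. Set $u_s=0$ on the exceptional null set. $\square$

### 7.3. The flow is realized by a tuning rule

If we could take $v$ proportional to $u_s(Z)\nu(Z)$, then (2.3) would finish the proof. But (2.1) evaluates the gradient at the estimate, and $\nu$ may vary wildly between the estimate and $Z$. We therefore start from the estimate and find the data point that produces it.

Let $\mathcal D$ be the set where $\nabla P$ exists and is nonzero. On $\mathcal D$ put

$$e(x)=\frac{\nabla P(x)}{\{\nabla P(x)^TV\nabla P(x)\}^{1/2}},\qquad \Psi_\ell(x)=x+\ell Ve(x),\quad \ell\geq 0.$$

The length $|e|$ lies between two positive constants, and $|Ve|\le\|V\|^{1/2}$. By (2.1), if $Z=\Psi_\ell(x)$, then some finite $\lambda$ gives $\hat\theta=x$ and $v=\ell e(x)$.

**Lemma 5.** *The map $\Psi_\ell$ is injective, and $\int_{\mathcal D}g\circ\Psi_\ell\le\int g$ for every Borel $g\ge0$.*

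**Proof.** A linear change of variables reduces to $V=I$, so that $e=\nu$. Every $y\ne x$ in the closed ball of radius $\ell$ about $\Psi_\ell(x)$ has $\langle y-x,\nu(x)\rangle>0$, and hence $P(y)>P(x)$. So $x$ is the unique minimizer of $P$ on that ball, which proves injectivity.

By Alexandrov's theorem, $\nabla P$ is differentiable almost everywhere relative to its domain, with positive semidefinite derivative $H$. With $\Pi=I-\nu\nu^T$,

$$\det D\Psi_\ell=\det\Big(I+\frac{\ell\,\Pi H}{|\nabla P|}\Big)=\det\Big(I+\frac{\ell\,\Pi H\Pi}{|\nabla P|}\Big)\ge1.$$

Up to a null set, $\mathcal D$ is a countable disjoint union of sets on which $\Psi_\ell$ is Lipschitz (Federer (1969), Theorem 3.1.8). The area formula on these sets gives the inequality. $\square$

We now construct the rule, assuming $d>2$. Let $\tilde\sigma$ be $\hat\sigma$ rounded down to an integer power of two. It takes countably many values and is independent of $Z$, so we may define the rule separately for each value. Put

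$$s=1+\tilde\sigma,\qquad \eta=\varepsilon\tilde\sigma^2,\qquad \ell_j=\eta/(2^js),$$

where $0<\varepsilon\le\frac12\|V\|^{-1/2}$. The constants below do not depend on $\tilde\sigma$ or $\varepsilon$.

*Step 1: a mixture of feasible steps.* For $j\ge0$ let

$$E_j=\{x\in\mathcal D:2^js\le s+|x|<2^{j+1}s\},\qquad E_j^*=\{z:2^{j-1}s\le s+|z|\le2^{j+2}s\}.$$

Since $\ell_j|Ve|\le s/2$, we have $\Psi_\ell(E_j)\subset E_j^*$ for $0\le\ell\le\ell_j$. Each point lies in at most four of the sets $E_j^*$, and $\ell_j\le4\eta f_s^{1/2}$ on $E_j^*$.

Define $v_j(z)=\ell_je(\Psi_{\ell_j}^{-1}z)$ on $\Psi_{\ell_j}(E_j)$, and $v_j=0$ elsewhere. This is a Borel function, since $\Psi_{\ell_j}$ is Borel and injective. It is the step $v$ produced by a Borel choice of $\lambda$, and $|v_j|\le C\eta f_s^{1/2}$.

By Lemma 4 there is a constant $c_0>0$ such that $q=c_02^js\,u_s/|e|$ is at most $1/4$ on $E_j$. By Lemma 5, the image of the measure $q1_{E_j}dx$ under $\Psi_{\ell_j}$ has a density $q_j\le\frac141_{E_j^*}$. Thus $\sum q_j\le1$.

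Put $\bar v=\sum q_jv_j$. Since $q\ell_je=c_0\eta u_s\nu$ on $E_j$,

$$\int\langle\nabla\phi,\bar v\rangle=c_0\eta\sum_j\int_{E_j}\langle\nabla\phi(\Psi_{\ell_j}x),u_s(x)\nu(x)\rangle\,dx.$$

If $\nabla\phi(\Psi_{\ell_j}x)$ is replaced by $\nabla\phi(x)$, the right side becomes $-c_0\eta\int f_s\phi$, by Lemma 4. The error in this replacement is at most

$$C\sum_j\ell_j\int_0^{\ell_j}\!\int_{E_j}|\nabla^2\phi|(\Psi_\ell x)\,dx\,d\ell\ \le\ C\sum_j\ell_j^2\int_{E_j^*}|\nabla^2\phi|,$$

by Lemma 5 again. Hence

$$-\int\langle\nabla\phi,\bar v\rangle\ge c_0\eta\int f_s\phi-C\eta^2\int f_s|\nabla^2\phi|. \tag{7.7}$$

*Step 2: removing the mixture.* Subdivide the unit lattice cubes into cubes $I$ of diameter at most $\eta\inf_If_s^{1/2}$. Only finitely many $q_j$ are nonzero on each $I$.

We use the theorem of Dvoretzky, Wald and Wolfowitz (1951): on a nonatomic measure space, a finite measurable partition of unity can be replaced by a partition into sets without changing the integrals of finitely many given functions. It yields disjoint Borel sets $I_j\subset I$ with $\int_{I_j}v_j=\int_Iq_jv_j$.

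Let $v=v_j$ on $I_j$, and let $v=0$ (that is, $\lambda=0$) on the rest of $I$. This defines a nonrandomized tuning rule that does not involve $\theta$ or $\sigma$. It satisfies $|v|^2\le C\eta^2f_s$, and $v-\bar v$ has mean zero on every $I$. The $L^1$ Poincaré inequality on cubes gives

$$\Big|\int\langle\nabla\phi,v-\bar v\rangle\Big|\le C\sum_I\sup_I|v-\bar v|\operatorname{diam}(I)\int_I|\nabla^2\phi|\le C\eta^2\int f_s|\nabla^2\phi|. \tag{7.8}$$

*Step 3: the gain.* Write $Z=\theta+\sigma\xi$, so that $\sigma^2|\nabla^2\phi(Z)|\le C(1+|\xi|^2)\phi(Z)$. By (2.3), (7.7) and (7.8), the gain conditional on $\tilde\sigma$ is at least

$$2c_0\eta\sigma^2Ef_s(Z)-C\eta^2E\{(1+|\xi|^2)f_s(Z)\}.$$

Let $W=\tilde\sigma/\sigma$. The triangle inequality gives

$$\frac{\min(1,W)}{1+|\xi|}\le\frac{s+|Z|}{1+\sigma+|\theta|}\le\max(1,W)(1+|\xi|).$$

Averaging over $\tilde\sigma$, we obtain

$$\Gamma\ge\frac{\sigma^4}{(1+\sigma+|\theta|)^2}\Big\{c\,\varepsilon\,E\min(W^2,1)-C\varepsilon^2E(W^2+W^4)\Big\}.$$

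The variable $W$ lies between $\hat\sigma/(2\sigma)$ and $\hat\sigma/\sigma$. The law of $\hat\sigma/\sigma$ does not depend on $(\beta,\sigma)$ and has all positive moments. For small $\varepsilon$ the braces are therefore bounded below by a positive constant. This is (2.4), and Theorem 1 is proved. $\square$

## References

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **3**, 209-218.

Bouchut, F., James, F. and Mancini, S. (2005). Uniqueness and weak stability for multi-dimensional transport equations with one-sided Lipschitz coefficient. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* (5) **4**, 1-25.

Brézis, H. (1973). *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert.* North-Holland, Amsterdam.

Brooks, R. (1981). A relation between growth and the spectrum of the Laplacian. *Math. Z.* **178**, 501-508.

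Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855-903.

Candès, E. J., Sing-Long, C. A. and Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.* **61**, 4643-4657.

Casella, G. (1980). Minimax ridge regression estimation. *Ann. Statist.* **8**, 1036-1056.

Daniilidis, A., David, G., Durand-Cartagena, E. and Lemenant, A. (2015). Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* **25**, 1211-1239.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* **1**, 59-74.

Evans, L. C. (2010). *Partial Differential Equations.* 2nd edition. American Mathematical Society, Providence.

Federer, H. (1969). *Geometric Measure Theory.* Springer-Verlag, New York.

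Hansen, B. E. (2016). The risk of James–Stein and Lasso shrinkage. *Econometric Rev.* **35**, 1456-1470.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 361-379.

Kuriki, S. and Takemura, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. *J. Multivariate Anal.* **75**, 79-111.

Li, B. and Goel, P. K. (2006). Regularized optimization in statistical learning: a Bayesian perspective. *Statist. Sinica* **16**, 411-424.

Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. *Ann. Probab.* **11**, 393-402.

Manselli, P. and Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* **38**, 211-227.

Maruyama, Y. (2014). $\ell_p$-norm based James-Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

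Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197-206.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-1151.

Strawderman, W. E. (1978). Minimax adaptive generalized ridge regression estimators. *J. Amer. Statist. Assoc.* **73**, 623-627.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. Roy. Statist. Soc. Ser. B* **68**, 49-67.

Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* **33**, 101-125.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. Roy. Statist. Soc. Ser. B* **67**, 301-320.
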